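# Almost tight bounds for the Many to Many assignment problem with polynomially bounded Monge performances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Many to Many (M–M) assignment problem, agents and tasks may have several partners, but no pair may be used twice. We determine how fast it can be solved when the performance matrix is Monge and has polynomially bounded precision. For $N$ agents and tasks with arbitrary capacities, we give a Las Vegas algorithm that returns an optimal allocation, in compressed form, in $N^{4/3+o(1)}$ expected time. The previous bound was quadratic. We also construct such instances on which every algorithm must read $\Omega(N^{4/3})$ entries, although none would have to be read if pairs could be repeated. The main tool solves polynomially bounded minimum-cost circulation problems whose unit-capacity arcs are listed as complete bipartite blocks, in time almost linear in the length of the list. It also gives $N^{1+o(1)}$ time for $\ell_1$ distances between polynomially bounded integer points in any fixed dimension.

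**Keywords:** Assignment problem; Many to Many assignment; Monge matrix; Minimum-cost flow; Lower bound

## 1. Introduction

The classical assignment problem gives each agent one task. The M–M assignment problem gives each agent several different tasks and each task several different agents. Zhu et al. [1] solve it by adding backtracking to the Kuhn–Munkres algorithm, with a stated running time of $O(K^3)$, where $K$ is the total capacity of the agents. The backtracking enforces *self-conflict avoidance*, the rule that no agent receives the same task twice.

How far can this bound be improved? An arbitrary performance matrix must essentially be read in full, and for polynomially bounded entries flow algorithms come close to that limit [2,3]. The question remains for structured matrices, of which Monge matrices are the classical example. They arise when a performance is a skill level times a task value, or a concave function of the difference between skill and difficulty. If pairs may be repeated and total capacity equals total demand, the north-west corner rule is optimal and never looks at the matrix [4]. Self-conflict avoidance invalidates this rule.

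In this paper, we measure the price of that constraint. Let $N$ be the number of agents and tasks. For Monge matrices of polynomially bounded precision, we find an optimal allocation in compressed form in $N^{4/3+o(1)}$ expected time, however large $K$ is (Theorem 7). We then show that $\Omega(N^{4/3})$ entries must be read, even when total capacity equals total demand (Theorem 8). Thus the exponent for this class is exactly $4/3$.

The algorithm covers the matrix by rectangles on which the reduced costs are nearly constant. The difficulty is to route flow through a rectangle, using each cell at most once, without listing its cells. Our solution (Theorem 6) does not depend on the Monge property.

## 2. Literature review and preliminaries

The M–M assignment problem is a minimum-cost flow problem with one unit-capacity arc per cell. For polynomially bounded data, it can be solved in $\tilde O(N^2)$ time [2], or in time almost linear in the number of cells [3,5]. We know of no earlier subquadratic bound for Monge matrices with arbitrary capacities on both sides.

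The closest work is Chan's [6]. He selects an entry of prescribed rank in every row of a totally monotone matrix in $\tilde O(N^{4/3})$ expected time, and proves an $\Omega(N^{4/3})$ lower bound for selection in Monge matrices. This corresponds to the case where one side has unlimited capacity, so that the choices of the other side do not interact. We follow him in treating rows as pseudolines and in using point–line incidences for the lower bound. For points on a line, quadratic algorithms for matching with demands and capacities are reported in [7].

Replacing a complete bipartite subgraph by a star is a standard way to speed up matching and flow algorithms [8,9]. It requires that individual pairs have no binding capacity, which is exactly what fails here. We instead use constraints on ratios of flows. We handle them by adapting the potential reduction method of Chen et al. [3], from which the power barrier and the steps along minimum-ratio cycles are taken. We also use random sampling as in [10], and our outer iteration is in the spirit of cost scaling [11].

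### 2.1. Problem description

There are $m$ agents and $n$ tasks, and $N=m+n$. We keep the symbols of [1].

**Definition 1** *(M–M assignment).* Given a performance matrix $Q\in[0,1]^{m\times n}$ and nonnegative integers $L^a[i]\le n$ and $L[j]\le m$, find $T\in\{0,1\}^{m\times n}$ that maximizes $\sum_{i,j}Q[i,j]T[i,j]$ subject to
$$\sum_i T[i,j]=L[j]\quad\text{for all }j,\qquad \sum_j T[i,j]\le L^a[i]\quad\text{for all }i.$$

**Definition 2** *(Monge performances).* Since we maximize, we call $Q$ *Monge* if
$$Q[i,j]+Q[i',j']\ge Q[i,j']+Q[i',j]\qquad(i<i',\ j<j').$$
It is *polynomially bounded* if its entries are multiples of $1/W$ for a given integer $W=N^{O(1)}$.

**Definition 3** *(Compressed form).* A *rectangle* $A\times B$ is given by lists of arbitrary sets $A$ of rows and $B$ of columns. Its *weight* is $|A|+|B|$. A *compressed form* of $T$ is a partition of its ones into rectangles.

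Reading an entry of $Q$ and performing an arithmetic operation each take unit time.

For example, take $L=L^a=[2,1,2]$ and
$$Q=\frac13\begin{bmatrix}3&1+t&1\\1&0&1\\1&1&3\end{bmatrix},\qquad T_{+}=\begin{bmatrix}1&1&0\\0&0&1\\1&0&1\end{bmatrix},\qquad T_{-}=\begin{bmatrix}1&0&1\\1&0&0\\0&1&1\end{bmatrix}.$$
The matrix $Q$ is Monge for $t=\pm1$. The unique optimum is $T_+$ for $t=1$ and $T_-$ for $t=-1$. With repetitions, $\mathrm{diag}(2,1,2)$ would be optimal in both cases.

### 2.2. Circulations and minimum-ratio cycles

We use two results as black boxes.

**Theorem 1** *(Minimum-cost flow. See [3,5]).* In a network with $M$ arcs whose costs and lower and upper bounds are integers of size $M^{O(1)}$, an integer minimum-cost circulation can be found deterministically in $M^{1+o(1)}$ time. The same holds for single-source distances when there is no negative cycle.

A *signed circulation* is a real vector on the arcs that satisfies conservation at every node. For lengths $\ell_e>0$, put $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

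**Theorem 2** *(Dynamic minimum-ratio cycles. See [12]).* There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure with the following properties.

Its input is a graph with $M$ arcs, a parameter $\varepsilon>0$, and for each arc a cost $c_e$, an initial value $x_e$, a length $\ell_e>0$ and a gradient $g_e$. These numbers, and the reciprocals of $\varepsilon$ and of the lengths, must remain at most $\exp(\log^{O(1)}M)$ in absolute value. It maintains $x$ implicitly and $c\cdot x$ explicitly under two operations, which may be chosen adaptively.

- *Update* replaces the length and gradient of an arc and reports the value of that arc.
- *Step* either fails or adds to $x$ a signed circulation $\Delta$ with $g\cdot\Delta=-\kappa\varepsilon$ and $\|\Delta\|_\ell\le\varepsilon$. It does not fail if some nonzero signed circulation satisfies $g\cdot\Delta\le-\|\Delta\|_\ell/3$. After a step, it reports the values of some arcs, so that every $x_e$ is within $\varepsilon/\ell_e$ of its last reported (or initial) value.

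Any $t$ operations, including their reports, take $(M+t)M^{o(1)}$ time.

This is the fully dynamic structure of [12], together with its maintenance of the flow by dynamic trees. An update is a deletion followed by an insertion.

## 3. From Monge matrices to block networks

### 3.1. Representation by blocks

**Definition 4** *(Block network).* A *block* $(A,B,c,z)$ stands for one arc from each node of $A$ to each node of $B$, all of integer cost $c$ and positive integer capacity $z$. We require $z=1$ unless $|A|=|B|=1$. A *block network* is a list of blocks, and its *weight* $w$ is the sum of $|A|+|B|$ over the list. It is *polynomially bounded* if all costs and capacities have size $w^{O(1)}$.

We store an integer circulation by its *margins*. In each block, these are the amounts $r_i$ leaving the nodes $i\in A$ and the amounts $s_j$ entering the nodes $j\in B$. Margins determine both cost and conservation. They are *realizable* if some integer matrix with entries in $[0,z]$ has these row and column sums. By integrality of flows, a real matrix suffices.

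The next lemma uses Ryser's construction [13], the greedy rule that also underlies the feasibility test in [1].

**Lemma 1** *(Realization).* Let realizable margins of a block with $z=1$ and weight $\omega$ be given. In $O(\omega\log^2\omega)$ time one can find a 0–1 matrix with these margins, together with partitions of its ones and its zeros into rectangles of total weight $O(\omega\log\omega)$.

**Proof.** Sort the columns by nonincreasing $s_j$. Give each row $i$ in turn the $r_i$ columns of largest remaining demand, preferring later columns in a tie.

This choice preserves realizability. Indeed, suppose that a realization uses column $j$ but not column $j'$ in this row, and that the demand of $j'$ is at least that of $j$. Then another row uses $j'$ but not $j$, and the two rows can exchange these columns.

The tie rule keeps the remaining demands sorted. Hence the ones of each row form at most two intervals, and its zeros at most three. Binary search in a segment tree finds them. Split these intervals into dyadic intervals, and group the rows that use the same dyadic interval with the same value. ∎

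**Definition 5** *(Rounded partition).* Put $\mathrm{rd}(0)=0$, and $\mathrm{rd}(x)=\operatorname{sign}(x)\,2^{\lfloor\log_2|x|\rfloor}$ for other integers $x$. A *rounded partition* of an integer matrix $R$ is a partition of its cells into rectangles on each of which $\mathrm{rd}(R)$ is constant.

**Theorem 3** *(The partition theorem).* Let $R$ be an $m\times n$ integer matrix with entries of size $N^{O(1)}$, such that $R$ or $-R$ is Monge. A rounded partition of total weight $N^{4/3+o(1)}$ can be found in $N^{4/3+o(1)}$ expected time.

**Proof.** The value $\mathrm{rd}(R_{ij})$ is determined by comparing $R_{ij}$ with $k=O(\log N)$ half-integer thresholds $\theta$. Call each function $j\mapsto R_{ij}-\theta$ a *curve* of row $i$. At each column, order the curves by value, breaking ties in a fixed way. The difference of two curves is monotone, so their order changes at most once.

*One division.* Put $q=2^{\lceil\sqrt{\log_2N}\rceil}$. In a submatrix with $a$ rows and $b$ columns, sample $q$ rows independently and uniformly. They have $\nu\le qk$ curves. At a column, the negative sampled curves form an initial segment $D$ of the order. The *type* of the column is $(D,\alpha,\beta)$, where $\alpha$ is the last sampled curve in $D$ and $\beta$ is the first one outside it. One of $\alpha,\beta$ may be absent.

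The successive orders are connected by at most $\binom\nu2$ adjacent transpositions in total. Each creates at most three new triples of this form. Hence there are at most $2q^2k^2$ types. Divide the columns into at most $3q^2k^2$ parts, each of a single type and of size at most $\lceil b/q^2\rceil$.

Consider a part with first column $j_1$ and last column $j_2$. Call a curve *settled* if it is no later than $\alpha$ at both $j_1$ and $j_2$, or no earlier than $\beta$ at both. The same relation then holds at all intermediate columns, so the curve has constant sign on the part. Call a row settled if all its curves are. The settled rows, grouped by rounded value, give at most $k+1$ rectangles. The unsettled rows and the part form a subproblem.

Every sampled row is settled. The set of unsettled rows depends only on $(\alpha,\beta,j_1,j_2)$, for which there are at most $N^5$ possibilities when $N$ is large. A fixed set of more than $(6a/q)\ln N$ rows avoids the sample with probability at most $N^{-6}$. Thus, with probability at least $1-1/N$, every subproblem has at most $(6a/q)\ln N$ rows. Resample if this fails. The expected time and the output weight of one division are $(a+b)(qk)^{O(1)}$.

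*Recursion.* Suppose that both dimensions are at most $s\ge q^3$. Divide once, and then divide each subproblem with rows and columns interchanged. This leaves at most $9q^4k^4$ subproblems, with both dimensions at most $12s\ln N/q^3$. When $s<q^3$, list the cells individually.

The depth of this recursion is at most $(1/3+o(1))\log N/\log q$. Since $\log k=o(\log q)$, the last level has at most $N^{4/3+o(1)}$ subproblems. The bound on the work per level increases with the depth, so the total is $N^{4/3+o(1)}$. ∎

### 3.2. The rounding theorem

Rounding changes the optimum. We show that solving the rounded problem nevertheless halves the dual error.

Consider a network with integer costs $c_e$ and capacities $z_e$. For integer node potentials $\pi$, put
$$c^\pi_e=c_e+\pi(\text{tail of }e)-\pi(\text{head of }e),\qquad \Phi(\pi)=-\sum_e z_e\,(c_e^\pi)^-,$$
where $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Every feasible circulation $f$ satisfies
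$$c\cdot f-\Phi(\pi)=\sum_e\big[(c_e^\pi)^+f_e+(c_e^\pi)^-(z_e-f_e)\big]\ge0. \tag{1}$$
Let $G(\pi)$ be the minimum of (1) over $f$. It is an integer.

**Theorem 4** *(The rounding theorem).* Let $\tilde f$ be an optimal integer circulation for the costs $\tilde c=\mathrm{rd}(c^\pi)$. Let $\delta$ be the distances in its residual network from a new source, joined to every node at cost zero. Then
$$G(\pi+\delta)\le G(\pi)/2,\qquad -G(\pi)\le\delta\le0.$$
If $G(\pi)=0$, then $\tilde f$ is optimal for $c$.

**Proof.** Define $\tilde\Phi$ from $\tilde c$, and put $\tilde G=\tilde c\cdot\tilde f-\tilde\Phi(0)$. Rounding preserves signs and multiplies absolute values by factors in $[1/2,1]$. By (1), $G(\pi)/2\le\tilde G\le G(\pi)$. If $G(\pi)=0$, every term of (1) vanishes at $\tilde f$, which proves the last claim.

If $\tilde x$ lies between $0$ and $x$, then for every $t$,
$$(x+t)^--x^-\le(\tilde x+t)^--\tilde x^-.$$
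This is immediate for $x\ge0$. For $x\le0$, the two sides equal $(x+t)^+-t$ and $(\tilde x+t)^+-t$. Summing over the arcs gives
$$\Phi(\pi+\delta)-\Phi(\pi)\ge\tilde\Phi(\delta)-\tilde\Phi(0)=\tilde G,$$
where the equality is complementary slackness. Hence $G(\pi+\delta)\le G(\pi)/2$.

Finally, each negative residual arc contributes at least the absolute value of its cost to $\tilde G$. So no simple path has cost below $-\tilde G$. ∎

## 4. The algorithm and its complexity

### 4.1. The block refinement algorithm

The algorithm uses the following result, which we prove in Section 5.

**Theorem 5** *(The approximation theorem).* Let a polynomially bounded block network have weight $w$ and minimum circulation cost $-C^*$. In deterministic $w^{1+o(1)}$ time one can find the margins of a feasible integer circulation of cost at most $-C^*/O(\log^2w)$.

*Preparation Stage:*

- **Step 1.** Form the following network implicitly, omitting arcs of capacity zero. A root has an arc of capacity $L^a[i]$ and cost $0$ to agent $i$. Agent $i$ has an arc of capacity $1$ and cost $-WQ[i,j]$ to task $j$. Task $j$ has an arc of capacity $L[j]$ and cost $-(mnW+1)$ to the root.
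- **Step 2.** Set $\pi=0$. Let $G_0=mnW+(mnW+1)\sum_jL[j]$, which bounds $G(0)$.

*Processing Stage, repeated $1+\lceil\log_2(G_0+1)\rceil$ times:*

- **Step 1.** Find a rounded partition of the matrix of reduced costs $c^\pi_{ij}$. Make each rectangle and each root arc a block, with its rounded reduced cost.
- **Step 2.** Start from the zero circulation and repeat the following.
  - Realize the current margins in each unit-capacity block by Lemma 1.
  - Form the residual block network. Rectangles of zeros give forward blocks. Rectangles of ones give backward blocks with negated cost. Any other block is a single arc and has its usual residual arcs.
  - Apply Theorem 5. Stop if the returned cost is zero. Otherwise add the forward margins to the current margins and subtract the backward margins.
- **Step 3.** Compute the distances $\delta$ of Theorem 4, and replace $\pi$ by $\pi+\delta$.

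If the last circulation saturates all arcs from tasks to the root, output the rectangles of ones in its agent–task blocks. Otherwise report infeasibility.

### 4.2. Complexity of the algorithm

**Theorem 6** *(The block theorem).* In a polynomially bounded block network of weight $w$, an optimal integer circulation and its residual distances can be found deterministically in $w^{1+o(1)}$ time. The flow in each unit-capacity block is returned in compressed form.

**Proof.** Run Step 2 of the Processing Stage. Each residual network has weight $O(w\log w)$. The residual blocks of one original block use disjoint cells, so the updated margins remain realizable. We realize them afresh in every iteration, so the weight does not accumulate.

The minimum cost in the residual network is the optimum minus the current cost. Thus each iteration removes a fraction $\Omega(1/\log^2w)$ of the excess cost. The excess is an integer, initially $w^{O(1)}$, so $O(\log^3w)$ iterations suffice.

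Distances do not depend on the positive capacities. To compute them, replace each residual block by a star and apply Theorem 1. ∎

**Theorem 7** *(The complexity theorem).* Let $Q$ be a polynomially bounded Monge matrix, and let $L,L^a$ be arbitrary. The block refinement algorithm always returns an optimal $T$ in compressed form or correctly reports infeasibility. Its expected running time is $N^{4/3+o(1)}$.

**Proof.** The costs on the arcs into the root ensure that a minimum-cost circulation first maximizes the number of assigned pairs and then their total performance. It therefore solves the problem.

By Theorem 4, the integer $G(\pi)$ is zero at the start of the last round, so the last circulation is optimal. The same theorem bounds all potentials by $2G_0=N^{O(1)}$ in absolute value.

Adding row and column terms does not affect the Monge inequalities. Hence Theorem 3 applies in every round. There are $O(\log N)$ rounds, and each takes $N^{4/3+o(1)}$ expected time by Theorems 3 and 6. ∎

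Listing the assigned pairs takes a further $O(\sum_jL[j])$ time, as does adding up their performances.

**Corollary 1** *(Distances).* Fix $d$. Suppose that $Q[i,j]=1-\|a_i-b_j\|_1/W$ for given points $a_i,b_j\in\mathbb Z^d$, where $W$ and all coordinates have size $N^{O(1)}$. An optimal $T$ in compressed form can be found, or infeasibility detected, deterministically in $N^{1+o(1)}$ time.

**Proof.** Only the partition step changes. Fix the sign vector $u\in\{\pm1\}^d$ of $b_j-a_i$, counting zero as positive. The reduced cost is then $u\cdot b_j-\pi(j)$ plus a term depending only on $i$. For each agent, sign vector and rounded value, the relevant tasks are thus those whose points $(b_j,\,u\cdot b_j-\pi(j))$ lie in an axis-parallel box.

A range tree [14] splits each such set into $O(\log^{d+1}N)$ disjoint canonical sets. All canonical sets together have size $O(N\log^{d+1}N)$. Grouping the agents by canonical set and rounded value gives a rounded partition in time and weight $N\log^{O(1)}N$. ∎

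## 5. Critical points in the approximation theorem

No small ordinary network can stand in for a unit-capacity block, even approximately. Suppose that a network carries $|A||B|$ units from $A$ to $B$, but at most $a$ units between any single pair. Its arcs of capacity at most $a$ separate $A$ from $B$, so there are at least $|A||B|/a$ of them. We avoid this obstacle by letting the capacity of an arc depend on the flow in another arc.

### 5.1. Hubs with proportional capacities

Fix a block network as in Theorem 5. For each block $(A,B,c,z)$ and each power of two $\sigma$ with $1\le\sigma\le|A|$, create a *hub*. It consists of:

- two new nodes joined by a *hub arc* $h$ of cost $c$;
- an *in-spoke* of cost zero from each $i\in A$ to the tail of $h$;
- an *out-spoke* of cost zero from the head of $h$ to each $j\in B$.

A block has at most $\lambda=1+\lfloor\log_2w\rfloor$ hubs, and the hub network has $M=O(w\log w)$ arcs. For a positive vector $x$, define the *load* of a spoke $e$ of this hub by
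$$\rho_e(x)=\frac{\sigma x_e}{4x_h}\quad\text{for an in-spoke},\qquad \rho_e(x)=\frac{x_e}{12\sigma z}\quad\text{for an out-spoke}.$$

Let $p=\lceil C\log w\rceil$, where the constant $C$ is sufficiently large in terms of the polynomial bound on the data. In each hub, let $x^0$ equal $2^{-p}|B|$ on the in-spokes, $2^{-p}|A||B|$ on the hub arc, and $2^{-p}|A|$ on the out-spokes. This vector satisfies conservation at the new nodes, and its loads are at most $1/4$.

**Definition 6** *(State).* A *state* is a positive vector $x$ such that $x-x^0$ is a signed circulation. Its *gain* is $\gamma(x)=-c\cdot(x-x^0)$.

**Lemma 2.** Some state $x^*$ has gain $C^*$ and all loads at most $1/4$.

**Proof.** Take an optimal integer circulation. In a block with $z=1$, send the flow of column $j$ through the hub with $\sigma\le s_j<2\sigma$. If $b$ columns use this hub, its hub arc carries at least $\sigma b$, and each in-spoke carries at most $b$. Each out-spoke carries at most $2\sigma$. A single arc uses its only hub.

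The resulting circulation $f$ satisfies $f_e\le f_h/\sigma$ on in-spokes and $f_e\le2\sigma z$ on out-spokes. The vector $x^0$ satisfies the first inequality too, and is at most $1$. Take $x^*=x^0+f$. ∎

### 5.2. Finding a state with bounded loads

**Lemma 3.** Given $1\le\Theta\le w^{O(1)}$, there is a deterministic procedure that runs in $M^{1+o(1)}$ time and either fails or returns a state with gain at least $\Theta/(5p)$ and loads at most $3$. It does not fail if $\Theta\le C^*$.

**Proof.** Put $d_e=1$ for a spoke and $d_e=|A|$ for a hub arc. Then $\sum_ed_e\le2M$. Define
$$b_e(x)=8p^2d_e\,x_e^{-1/p},\qquad P(x)=\sum_{\text{arcs }e}b_e(x)+\sum_{\text{spokes }e}\rho_e(x)^p.$$
We have $P(x^0)\le P_0:=33p^2M$. Set
$$\mu=\frac{\Theta}{5pP_0},\qquad \Psi(x)=P(x)-\frac{\gamma(x)}\mu.$$
Starting at $x^0$, we decrease $\Psi$ until $\gamma(x)\ge\mu P_0=\Theta/(5p)$. We use the lengths
$$\ell_e(x)=\frac1{x_e}\Big(\frac{b_e(x)}p+p\sum_{e':\ \rho_{e'}\text{ involves }x_e}\rho_{e'}(x)^p\Big).$$

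*(a) Bounds during the run.* Before the target is reached, $\Psi(x)\le P_0$ implies
$$P(x)\le2P_0\le2^p.$$
Thus all loads are at most $2$. By conservation, every arc of a hub carries at most $24\sigma z|B|\le2^p$. Consequently,
$$b_e(x)/p\ge4pd_e,\qquad \ell_e(x)\ge d_e/x_e. \tag{2}$$
Also $b_e(x)\le2P_0$ gives $x_e\ge(2P_0)^{-p}$. These bounds keep all numbers in the range required by Theorem 2.

*(b) A good direction exists.* Suppose that $\Theta\le C^*$ and that the target has not been reached. We claim that $\Delta^*=x^*-x$ satisfies
$$\nabla\Psi(x)\cdot\Delta^*+\tfrac12\|\Delta^*\|_{\ell(x)}<0. \tag{3}$$
Put $y_e=x_e^*/x_e$, so that $\Delta_e^*/x_e=y_e-1$ and $|y_e-1|\le y_e+1$. We bound the contribution of each term of $\Psi$ to the left side of (3). For a load $\rho$, we write $t=\rho^p$ and use $\rho^{p-1}\le1+t$.

**Case 1.** The gain term contributes $(\gamma(x)-C^*)/\mu\le P_0-5pP_0$.

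**Case 2.** The term $b_e$ contributes at most $(b_e/p)(3/2-y_e/2)$. By (2), this is at most $pb_e-2pd_ey_e$.

**Case 3.** For an out-spoke $e$, Lemma 2 gives $y_e\le1/(4\rho)$, so $ty_e\le(1+t)/4$. Its load term contributes at most $\tfrac32pty_e\le p(1+t)$.

**Case 4.** For an in-spoke $e$ with hub arc $h$, Lemma 2 gives $y_e\le y_h/(4\rho)$, so $ty_e\le y_h(1+t)/4$. Its load term contributes at most
$$pt\left(\tfrac32y_e-\tfrac12y_h+1\right)\le p(y_h+t).$$

A hub has $d_h$ in-spokes. Their terms $py_h$ are therefore absorbed by the term $-2pd_hy_h$ of Case 2. Altogether, the left side of (3) is at most
$$P_0-5pP_0+p\,(P(x)+M)\le P_0-2pP_0<0.$$
This proves (3).

*(c) The steps.* Apply Theorem 2 with $\varepsilon=\kappa/(200p)$. Keep reference values $\bar x$, initially $x^0$, and give the data structure $\ell=\ell(\bar x)$ and $g=\nabla\Psi(\bar x)$.

Whenever a reported value of $x_e$ differs from $\bar x_e$ by more than $\varepsilon\bar x_e$, *refresh* $e$: set $\bar x_e=x_e$ and update all affected lengths and gradients. By maintaining the sum of the in-spoke load terms in each hub, this takes $O(d_e)$ operations and updates.

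Since $\ell_e\ge d_e/\bar x_e$, we have $|x_e-\bar x_e|\le2\varepsilon\bar x_e$ before every step. A step changes $x_e$ by at most $\varepsilon\bar x_e$. Hence each point $x'$ on the segment of a step satisfies $|x'_e-\bar x_e|\le3\varepsilon\bar x_e$. In particular, positivity is preserved.

Each summand of $\ell_e(x)$ is a monomial whose exponents have absolute values summing to at most $2p+1$. The derivative $\partial_eP$ is a signed sum of the same monomials. Between $\bar x$ and $x'$, each changes by a factor within $\exp(\pm12p\varepsilon)$. Therefore
$$|\partial_e\Psi(x')-g_e|\le\frac\kappa{10}\ell_e,\qquad |\ell_e(x')-\ell_e|\le\frac\kappa{10}\ell_e. \tag{4}$$
These inequalities leave room to compute the fractional powers with relative error $\kappa/100$.

By (3) and (4), $g\cdot\Delta^*<-\|\Delta^*\|_\ell/3$. So no step fails when $\Theta\le C^*$. For any $\Theta$, a successful step decreases $\Psi$ by at least $\kappa\varepsilon-\kappa\varepsilon/10$, again by (4).

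*(d) Running time.* Initially $\Psi\le P_0$, and $\Psi>-P_0$ until the target is reached. Hence there are $O(P_0/(\kappa\varepsilon))=M^{1+o(1)}$ steps.

Between two refreshes of $e$, the sum of $\ell_e|\Delta_e|$ over the steps exceeds $\varepsilon d_e$. Each step has $\|\Delta\|_\ell\le\varepsilon$. Thus the sum of $d_e$ over all refreshes is at most the number of steps, and Theorem 2 gives the time bound.

Finally, the last step increases each load by a factor of at most $((1+3\varepsilon)/(1-3\varepsilon))^2<3/2$. The final loads are therefore at most $3$. ∎

### 5.3. Restoring integrality and self-conflict avoidance

**Lemma 4.** Put $H=1296\lambda$. From a state returned by Lemma 3, one can find in $w^{1+o(1)}$ time the margins of a feasible integer circulation of the block network with cost at most $-\Theta/(10pH)$.

**Proof.** In a hub, send $x_ex_{e'}/x_h$ from $i$ to $j$, where $e$ is the in-spoke of $i$ and $e'$ is the out-spoke of $j$. This reproduces all spoke values. Since the loads are at most $3$, the amount is at most $(12/\sigma)(36\sigma z)=432z$.

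Add these flows over the hubs of each block and divide by $H$. We obtain a fractional flow $\bar T$ that uses at most a third of every capacity. It has the node imbalances of $x^0/H$, whose absolute values sum to $2^{-p}w^{O(1)}$. Its cost is at most $-\Theta/(5pH)+2^{-p}w^{O(1)}$.

In a block with $z=1$, group the columns by their sums $\bar s_j$ in $\bar T$. One class has $\bar s_j\le1$. The others have $\tau<\bar s_j\le2\tau$, for $\tau=1,2,4,\ldots$. Replace each class by a star, whose arcs carry the row and column sums of $\bar T$ within that class. Put the block's cost on the arcs entering the star. The product formulas give all these sums in $O(w\log^2w)$ time. Keep the remaining blocks as single arcs.

Bound every arc below and above by the floor and ceiling of its fractional value. Hoffman's circulation conditions hold up to the total imbalance, which is less than $1$. The bounds are integers, so the conditions hold exactly. Use Theorem 1 to find a minimum-cost integer circulation within these bounds.

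Optimal potentials of size $w^{O(1)}$ exist. By complementary slackness, the cost of this circulation exceeds that of $\bar T$ by at most the largest absolute potential times the total imbalance. This is $2^{-p}w^{O(1)}$. By the choice of $p$, the two errors total at most $1/(10pH)$, which gives the stated cost.

It remains to check realizability. Single arcs respect their capacities. Consider a class with $b$ columns, rounded margins $r_i,s_j$, and total flow $F>0$. We show that the matrix $(r_is_j/F)$ has entries at most $1$.

- In the first class, $s_j\le1$ and $r_i\le F$.
- If $b=1$, then $r_i\le\lceil1/3\rceil=1$ and $s_j=F$.
- Otherwise $r_i\le\lceil b/3\rceil\le b/2$ and $\tau\le s_j\le2\tau$. Thus $r_is_j\le b\tau\le F$.

Each class is therefore realizable. Different classes have disjoint columns, so the whole block is realizable. ∎

**Proof of Theorem 5.** Apply Lemma 3 for every power of two $\Theta$ from $1$ up to a polynomial upper bound on $C^*$. If all runs fail, then $C^*=0$, and we return zero. Otherwise the largest successful $\Theta$ is at least $C^*/2$. Apply Lemma 4 to that run, and note that $pH=O(\log^2w)$. ∎

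## 6. The lower bound

We now show that the exponent in Theorem 7 cannot be reduced. The construction uses Elekes's grid of points and lines [15] and adapts the incidence idea of [6] to capacities that are tight on both sides. By [4], the same instances need no access to $Q$ if repetitions are allowed.

**Theorem 8** *(The lower bound theorem).* For every sufficiently large $N$, there are vectors $L,L^a$ with $\sum_iL^a[i]=\sum_jL[j]$, on at most $N$ agents and tasks, with the following property. Suppose that a randomized algorithm reads at most $q$ entries and, for every Monge matrix with a suitable fixed precision $W=N^{O(1)}$, returns an optimal $T$ with probability at least $2/3$. Then $q=\Omega(N^{4/3})$.

**Proof.** Let $g$ be the largest integer with $3g^3\le N$. Index the agents by integer pairs $(\alpha,\beta)$ with $1\le\alpha\le g$ and $1\le\beta\le g^2$. Index the tasks by integer pairs $(x,y)$ with $1\le x\le g$ and $1\le y\le2g^2$. Call a cell an *incidence* if $y=\alpha x+\beta$. There are $g^4$ incidences.

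*A strictly Monge matrix that vanishes on the incidences.* Put
$$U=3g^2,\qquad \xi=5g^4+Ux+y,\qquad S=\frac{U\beta-5g^4\alpha}{U+\alpha},$$
and define
$$F=\frac{U(\alpha x+\beta-y)}{(U+\alpha)\,\xi}=\frac{\alpha}{U+\alpha}-\frac y\xi+\frac S\xi.$$
Different tasks have different values of $\xi$, since $y<U$. Different agents have different values of $S$. Indeed, equality would give
$$5g^4(\alpha-\alpha')=\beta(U+\alpha')-\beta'(U+\alpha).$$
The right side has absolute value below $5g^4$, which forces $\alpha=\alpha'$ and then $\beta=\beta'$.

Sort the agents by $S$ and the tasks by $1/\xi$. The slack in each Monge inequality is then
$$(S_{i'}-S_i)(1/\xi_{j'}-1/\xi_j)\ge g^{-O(1)}.$$
Multiply $F$ by a number $g^{O(1)}$ that makes all slacks at least $3$, and round the entries to the nearest integers. The resulting matrix $F_0$ vanishes on the incidences and has all slacks at least $1$. It therefore remains Monge if any one entry is changed by $\pm1$.

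*The capacities.* Regard the incidences as the edges of a bipartite graph. Remove cycles one at a time until a forest remains. The removed cycles are even and edge-disjoint, and their edge set $E$ satisfies $|E|\ge g^4-3g^3$.

Let $T_0$ have ones on the positive cells of $F_0$ and on alternate edges of each removed cycle, and zeros elsewhere. Let $L^a$ and $L$ be its row and column sums. Switching the ones and zeros along a removed cycle preserves these sums.

*Each cell of $E$ can decide the optimum.* For $e\in E$, let $F_e^{\pm}$ be $F_0$ with entry $e$ changed to $\pm1$. Either $T_0$ or its switch along the cycle through $e$ contains every positive cell of $F_e^\pm$ and no negative cell. It attains the largest conceivable value, so every optimal allocation has the same property. Hence all optima for $F_e^+$ use $e$, and no optimum for $F_e^-$ does.

All feasible allocations have the same number of ones. Thus adding a common constant to these matrices and dividing by a suitable $W=N^{O(1)}$ makes them valid performance matrices without changing their optima.

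Choose $e\in E$ and the sign uniformly, and fix the random choices of the algorithm. On $F_0$, it reads at most $q$ cells. If $e$ is not among them, it behaves identically on $F_e^+$ and $F_e^-$, and is wrong on at least one. Its success probability is therefore at most $1/2+q/(2|E|)$. It follows that $q\ge|E|/3=\Omega(N^{4/3})$. ∎

By Markov's inequality, the bound also holds for the worst-case expected number of entries read by an algorithm that is always correct. It does not depend on the form of the output.

## 7. Conclusions

For polynomially bounded Monge performances, an optimal M–M assignment in compressed form can be found in $N^{4/3+o(1)}$ expected time, and $\Omega(N^{4/3})$ entries must be read. On the lower-bound instances, the whole cost of reading the matrix is due to self-conflict avoidance. Once a polynomially bounded problem is expressed by blocks, however, that constraint costs only a subpolynomial factor over the length of the description.

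Three questions remain open:

1. Our algorithm needs polynomially bounded precision. We do not know whether the same bound holds for arbitrary real Monge matrices.
2. The lower bound uses large capacities, and it concerns access to entries. Faster algorithms may exist for small capacities or for explicitly given matrices $Q[i,j]=a_ib_j$.
3. The subpolynomial factors inherited from Theorems 1 and 2 are large, and we make no claim of practical speed. A practical subquadratic algorithm would be of interest.
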